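# POLYNOMIAL BOUNDS FOR PLANE AND AXISYMMETRIC STEADY FLOWS WITH INFLOW, OUTFLOW AND ZERO NET FLUXES

Claude

*Autonomous unpublished manuscript*

**Abstract** — *When fluid crosses the boundary, the Leray-Hopf estimate of the solutions of the stationary Navier-Stokes equations is exponential in the Reynolds number. We prove that a polynomial estimate holds for all plane solutions, and for all axisymmetric solutions with or without swirl, provided that the net flux through each component of the boundary is zero. The domain is bounded and Lipschitz, the boundary velocity belongs to $H^{1/2}$ and the force to $H^{-1}$. In the plane we also treat arbitrary fluxes. The bound then carries one exponential factor, which involves only the net flux injected through the holes. This gives a direct and quantitative proof of the plane existence theorem of Korobkov, Pileckas and Russo. As an application, two optimal control problems for plane flows are shown to have solutions when the boundary velocity is not tangential, provided that no fluid enters where the heat flux is controlled.*

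**Résumé** — *Nous majorons toutes les solutions planes ou axisymétriques des équations de Navier-Stokes stationnaires, dans un domaine lipschitzien borné, par une puissance du nombre de Reynolds, lorsque le flux à travers chaque composante du bord est nul. Dans le cas plan, des flux quelconques sont admis, au prix d'un facteur exponentiel en le flux injecté par les trous.*

Keywords — Navier-Stokes equations, multistate elliptic systems, a priori estimates, Leray's problem, optimal control.

AMS subject classifications: 35Q30, 35B45, 76D05, 49J20.

## 1. INTRODUCTION

This paper is concerned with the size of the solutions of

$$
\begin{cases}-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f\ \text{ in }\Omega,\\ \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=\phi_\Gamma\ \text{ on }\Gamma .\end{cases}\tag{1.1}
$$

The same data may produce several states. Abergel and Casas [1] measure the turbulence of a state by its enstrophy $\int_\Omega|\operatorname{curl}y|^2dx$, and minimize it over controls and states. Since a control does not select the state, one also wants to know how large the enstrophy of the worst state can be.

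The classical answer, due to Leray [13] and Hopf [9], assumes that the net flux of $\phi_\Gamma$ through each component of $\Gamma$ is zero. It uses a solenoidal extension $\phi$ of $\phi_\Gamma$ such that

$$
\Big|\int_\Omega (z\cdot\nabla)z\cdot\phi\,dx\Big|\le\mu\int_\Omega|\nabla z|^2dx\tag{1.2}
$$

for all solenoidal $z$ vanishing on $\Gamma$, with $\mu<\nu$; see Galdi [6] and Finn and Solonnikov [5]. In [1] such an extension is built in Lipschitz domains, under the hypothesis $\phi_\Gamma\cdot n=0$. Hopf's cut-off varies at distance $e^{-C/\mu}$ from the wall, so the resulting bound is exponential in $1/\nu$. For tangential data there are cheaper extensions, which lead to polynomial bounds; see Miranville and Wang [14] and Brown, Perry and Shen [4]. For general inflow and outflow there are none (Proposition A.1), and we know of no earlier polynomial bound.

If the net fluxes are not zero, (1.2) may be impossible; see Takeshita [16]. The existence of a solution is then known as Leray's problem. It was solved for plane and axisymmetric flows by Korobkov, Pileckas and Russo [12], after the case of one hole with a flux of favourable sign [11]. Zhang [17] has extended the solution to Lipschitz domains and less regular data. These proofs argue by contradiction, through a limiting Euler flow, and give no explicit bound.

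We prove that, when the net fluxes vanish, every plane state and every axisymmetric state is bounded by a fixed power of the Reynolds number. In the plane the same is true when no hole is a net source of fluid, and for arbitrary fluxes we obtain an explicit bound. We prove nothing for three-dimensional flows without symmetry.

Let $E$ be the $H^1$ norm of a large plane state. The dissipation $E^2$ is supplied by the work of the pressure on the fluid crossing $\Gamma$. For the limiting Euler flow the pressure is constant on each component of $\Gamma$ (Kapitanskii and Pileckas [10], Amick [3]). The usual proof of this fact rests on Hardy's inequality and gains only a logarithm. We gain a power: near each component, the head pressure has mean oscillation $O(E^{11/6+\varepsilon})$. The reason is that its level curves almost follow the streamlines. Most of those which start near the wall therefore stay in a region of slow fluid, and the coarea formula shows that they are short.

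To deal with the fluxes we use quantitative forms of two earlier ideas. One is the integration of the energy equation between level curves of the head pressure, which comes from [12]. The other is the combination of a maximum principle with an integral identity, as in [11]. Our interior estimate of the vorticity gradient is of the kind used by Gilbarg and Weinberger [7].

Section 2 treats plane flows and the control problems, and Section 3 treats axisymmetric flows. The Appendix shows that (1.2) has an exponential cost.

We end this section with the notation. The domain $\Omega$ is bounded and Lipschitz, $n$ is the outward normal and $d(x)=\operatorname{dist}(x,\Gamma)$. The components of $\Gamma$ are $\Gamma_0,\dots,\Gamma_L$, the outer one being $\Gamma_0$. We denote by $Y$ the space of solenoidal fields of class $H^1(\Omega)$, and by $Y_0$ the subspace of those with zero trace. The data are $f\in Y_0'$, for instance $f\in H^{-1}(\Omega)$, and $\phi_\Gamma\in H^{1/2}(\Gamma)$ with zero total flux. A solution of (1.1) is an element of $Y$ with trace $\phi_\Gamma$ which satisfies the equation in $Y_0'$. We set

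$$
R=1+\frac{\|\phi_\Gamma\|_{H^{1/2}(\Gamma)}}{\nu}+\frac{\|f\|_{Y_0'}}{\nu^2},\qquad F_j=\frac1\nu\int_{\Gamma_j}\phi_\Gamma\cdot n\,ds .\tag{1.3}
$$

Let $T_s$ be the flow of a smooth vector field which is transversal to $\Gamma$ and points inwards; see [8]. For small $s_0$, the map $(x,s)\mapsto T_s(x)$ is bi-Lipschitz from $\Gamma\times[0,s_0]$ onto a collar, and $d(T_sx)$ is comparable to $s$. The domains $\Omega_s=T_s(\Omega)$ are uniformly Lipschitz. Unless otherwise stated, the constants $C$ and $c$ depend only on $\Omega$.

## 2. PLANE FLOWS

In this section $\Omega\subset\mathbb R^2$. We write $z^\perp=(-z_2,z_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and

$$
F=\sum_{j=1}^L|F_j|,\qquad F_+=\sum_{j=1}^L\max(-F_j,0).
$$

Thus $\nu F_+$ is the net flux injected through those holes which are sources.

**THEOREM 2.1 :** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. There is a constant $C$, depending only on $\Omega$, such that every solution of* (1.1) *satisfies*

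$$
\|y\|_{H^1(\Omega)}\le C\,\nu\,R^7\,(1+F)^7\,e^{CF_+}.\tag{2.1}
$$

*In particular $\|y\|_{H^1(\Omega)}\le C\nu R^7$ if all the net fluxes vanish, and $\|y\|_{H^1(\Omega)}\le C\nu R^{14}$ if $F_j\ge0$ for $1\le j\le L$.*

Before the proof we draw the consequence for the problems of [1]. They consist in minimizing

$$
J(y,u)=\frac12\int_\Omega|\operatorname{curl}y|^2dx+\frac N2\|u\|^2,\qquad N\geq0,
$$

over the controls $u$ in a nonempty closed convex set $K$ and over the associated states. In (P1), $u$ belongs to a Hilbert space and the force is $f+Bu$, where $B$ is linear and continuous into $H^{-1}(\Omega)$. In (P2), $\Gamma$ is divided into two parts $\Gamma_D,\Gamma_N$ of positive length, $u\in L^2(\Gamma_N)$, and the force is $f+\beta\tau$, where $\beta\in L^\infty(\Omega)^2$ and

$$
-\kappa\Delta\tau+y\cdot\nabla\tau=q\ \text{ in }\Omega,\qquad \tau=h\ \text{ on }\Gamma_D,\qquad\partial_n\tau=u\ \text{ on }\Gamma_N.\tag{2.2}
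$$

**COROLLARY 2.2 :** *Let $\Omega$ be as in Theorem* 2.1. *For* (P2) *assume that $\kappa>0$, $q\in L^{6/5}(\Omega)$, $h\in H^{1/2}(\Gamma)\cap L^\infty(\Gamma)$ and $\phi_\Gamma\cdot n\ge0$ on $\Gamma_N$. Then every control has at least one state. All its states satisfy* (2.1), *with $\|f\|_{Y_0'}$ replaced in* (1.3) *by $\|f+Bu\|_{Y_0'}$ for* (P1), *and by*

$$
\|f\|_{Y_0'}+\|\beta\|_{L^\infty}\Big(\|h\|_{L^\infty}+\kappa^{-1}\big(\|q\|_{L^{6/5}}+\|u\|_{L^2(\Gamma_N)}\big)\Big)
$$

*for* (P2). *If $N>0$ or $K$ is bounded, both problems have a solution.*

*Proof :* Let $y\in Y$ have trace $s\phi_\Gamma$, $0\le s\le1$. If $\theta\in H^1(\Omega)$ vanishes on $\Gamma_D$, then $\int_\Omega(y\cdot\nabla\theta)\theta\,dx\ge0$. Hence (2.2) has a unique solution. Write it as $\tau_1+\tau_2$, where $\tau_1$ corresponds to $h$ and $\tau_2$ to $(q,u)$. The test functions $(\pm\tau_1-\|h\|_{L^\infty})_+$ and $\tau_2$ give

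$$
|\tau_1|\le\|h\|_{L^\infty},\qquad\|\tau_2\|_{H^1}\le C\kappa^{-1}\big(\|q\|_{L^{6/5}}+\|u\|_{L^2(\Gamma_N)}\big).
$$

So the force is bounded independently of $y$, and Theorem 2.1 applies. It applies uniformly when the force and $\phi_\Gamma$ are multiplied by $s\in[0,1]$. For $s=0$ the Leray-Schauder degree is one, so a state exists for $s=1$.

Finally, minimizing sequences are bounded, the equations pass to weak limits by Rellich's theorem, and $J$ is weakly lower semicontinuous. □

*Remark 1 :* We do not expect the exponent $7$ to be optimal, but it cannot be lowered below $3/2$. In the unit square, $y=(1-e^{-x_2/\nu},-1)$ solves (1.1) with $f=0$. Here $R=O(\nu^{-1}|\log\nu|^{1/2})$, while $\|y\|_{H^1}/\nu$ is of order $\nu^{-3/2}$. We do not know whether the factor $e^{CF_+}$ is needed.

We now turn to the proof of Theorem 2.1.

### 2.1. A lemma on level curves

In a bounded Lipschitz domain $U\subset\mathbb R^2$, every function $h$ of bounded variation with median zero satisfies

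$$
\|h\|_{L^2(U)}+\|h\|_{L^1(\partial U)}\le C_U\,|Dh|(U);\tag{2.3}
$$

see [2]. The constant is invariant under dilations, and is uniform in a family of uniformly bi-Lipschitz images of one domain.

**LEMMA 2.3 :** *Let $U$ have perimeter $\ell$, and let $\gamma_j$ be finitely many disjoint, connected, relatively open subsets of $\partial U$. Assume that they cover $\partial U$ or that $U$ is simply connected. Let $P$ and $\psi$ be smooth near $\overline U$, with $|\psi-c_j|\le\lambda$ on $\gamma_j$ for some constants $c_j$ and $\lambda>0$. Let $p_j$ be a median of $P$ on $\gamma_j$, and set*

$$
S=\{x\in U:\ |\psi(x)-c_j|<2\lambda\text{ for some }j\}.
$$

*Then there is a function $\sigma\ge0$ such that*

$$
\frac1C\sum_j\int_{\gamma_j}|P-p_j|\,ds\le\int_{\mathbb R}\sigma\,dt=\int_S|\nabla P|\,dx+\frac\ell\lambda\int_S|\nabla^\perp\psi\cdot\nabla P|\,dx .\tag{2.4}
$$

*Moreover, for almost every $t$ there is a function $\chi_t:U\to\{0,1\}$ with the following properties. Its jump set $Z_t$ is a union of components of $\{P=t\}\cap U$, and it jumps upwards in the direction of $\nabla P$. It equals a constant $\chi_{t,j}$ near $\gamma_j$, and*

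$$
\|\chi_t-1_{\{P>t\}}\|_{L^2(U)}+\sum_j|\gamma_j|\,\big|\chi_{t,j}-1_{\{p_j>t\}}\big|\le C\sigma(t).\tag{2.5}
$$

*If the $\gamma_j$ cover $\partial U$, then $Z_t$ is a finite union of smooth Jordan curves. The constant $C$ depends only on $C_U$.*

*Proof :* By Sard's theorem, almost every $t$ is a regular value of $P$, differs from the $p_j$, and is such that $\{P=t\}\cap\partial U$ has zero length. For such $t$ we put

$$
\sigma(t)=\int_{\{P=t\}\cap S}\Big(1+\frac\ell\lambda\,|\partial_s\psi|\Big)ds,
$$

where $\partial_s$ is the derivative along the level curve. The equality in (2.4) is the coarea formula.

Let $A_t$ be the union of the components of $\{P=t\}\cap U$ whose closure meets some $\gamma_j$, and let $|A_t|$ be its length. If $A_t\subset S$, then $|A_t|\le\sigma(t)$. Otherwise a level curve joins some $\gamma_j$ to a point where $|\psi-c_j|\ge2\lambda$. Along this curve $\psi$ varies by at least $\lambda$ inside $S$, so $\sigma(t)\ge\ell$. In both cases

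$$
\min(\ell,|A_t|)\le\sigma(t).\tag{2.6}
$$

The remaining components form a locally finite family in $U$, and each of them separates $U$. Indeed, either they are finitely many Jordan curves, or $U$ is simply connected. Hence there is an integer-valued function $\chi$, locally constant off these components, which jumps by $+1$ across each of them in the direction of $\nabla P$.

Near a point of $\gamma_j$ the level set is either empty or a single arc through that point, and the part of this arc in $U$ belongs to $A_t$. Therefore $\chi$ is constant near $\gamma_j$.

The function $h=1_{\{P>t\}}-\chi$ has total variation $|A_t|$. We add an integer to $\chi$ so that $h$ has median zero, and we put $\chi_t=\min(1,\max(0,\chi))$. Then $|1_{\{P>t\}}-\chi_t|\le\min(1,|h|)$. Since $|U|^{1/2}\le\ell$, (2.3) and (2.6) give

$$
\|1_{\{P>t\}}-\chi_t\|_{L^2(U)}+\sum_j\int_{\gamma_j}|1_{\{P>t\}}-\chi_{t,j}|\,ds\le C\sigma(t).
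$$

Because $p_j$ is a median, the integrals over $\gamma_j$ do not increase if $\chi_{t,j}$ is replaced by $1_{\{p_j>t\}}$. The triangle inequality then gives (2.5), and integration in $t$ gives the inequality in (2.4). □

### 2.2. The head pressure near the wall

Dividing $y$ by $\nu$, we may take $\nu=1$. Every $y\in Y$ solves (1.1) for data which depend continuously on $y$. Thus (2.1) is an inequality between continuous functions on $Y$, and it suffices to prove it on a dense subset. Each element of $Y$ is the sum of point sources placed in the holes and of a field $\nabla^\perp\Psi$ with $\Psi\in H^2(\Omega)$. We may therefore assume that $y$ is smooth in $\Omega$.

We remove the data by solving two Stokes problems. Let $v_0\in Y$ and $v_1\in Y_0$ satisfy

$$
-\Delta v_0+\nabla\pi_0=f,\quad v_0|_\Gamma=\phi_\Gamma,\qquad-\Delta v_1+\nabla\pi_1=-(v_0\cdot\nabla)v_0 ,\tag{2.7}
$$

and put

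$$
v=v_0+v_1,\qquad w=y-v\in Y_0,\qquad E=\|\nabla w\|_{L^2(\Omega)}.
$$

These fields are smooth in $\Omega$, and $\|v_0\|_{H^1}\le CR$, $\|v\|_{H^1}\le CR^2$. It remains to estimate $E$. We may assume that $E\ge R^6$ and that $E$ exceeds a constant depending on $\Omega$. We set

$$
\delta=E^{-1/3},
$$

and we write $X\lesssim X'$ if $X\le C(\Omega,\varepsilon)E^\varepsilon X'$ for every $\varepsilon>0$.

Let $\omega,\omega_0,\omega_1$ be the vorticities of $w,v_0,v_1$. Then $\|\omega\|_{L^2}=E$ and $\Delta w=\nabla^\perp\omega$. From $(z\cdot\nabla)z=\nabla|z|^2/2+(\operatorname{curl}z)z^\perp$ we obtain

$$
-\Delta w+\omega\,y^\perp+\nabla\Phi=g,\qquad g=-\omega_0(y-v_0)^\perp-\omega_1y^\perp .\tag{2.8}
$$

We call $\Phi$ the head pressure. It is smooth in $\Omega$ and, normalized to have zero mean, satisfies $\|\Phi\|_{L^2}\le CE^2$.

Extend $w$ by zero and write $w=\nabla^\perp\psi$. Then $\Delta\psi=\omega$, and $\psi$ equals a constant $c_j$ on $\Gamma_j$. The field $w$ vanishes on a fixed fraction of every small disc centred on $\Gamma$. The scaled Poincaré and Sobolev inequalities on these discs give

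$$
\|w\|_{L^2(\{d<s\})}\le CsE,\qquad\|w\|_{L^4(\{d<s\})}\le Cs^{1/2}E,\qquad|\psi-c_j|\le CEd\ \text{ near }\Gamma_j.\tag{2.9}
$$

We shall also use Hardy's inequality $\|w/d\|_{L^2}\le CE$.

Let $\gamma_j=T_\delta(\Gamma_j)$ and $\Sigma_j=\{T_sx:\ x\in\Gamma_j,\ \delta<s<2\delta\}$. By (2.9) we can choose $\lambda=C\delta E=CE^{2/3}$ so that $|\psi-c_j|\le\lambda$ on $\overline\Sigma_j$. We apply Lemma 2.3 with $U=\Omega_\delta$ and $P=\Phi$, and keep its notation. Note that $\Sigma_j\subset S$.

**PROPOSITION 2.4 :** *We have $\nabla\Phi=-\omega w^\perp+k$, where*

$$
\int_{\Omega_\delta}|k|\,dx\lesssim E^{5/3},\qquad\int_{\Omega_\delta}|w|\,|k|\,dx\lesssim E^{5/2}.\tag{2.10}
$$

*Furthermore*

$$
\int_{\mathbb R}\sigma\,dt+\frac1\delta\sum_j\int_{\Sigma_j}|\Phi-p_j|\,dx\lesssim E^{11/6}.\tag{2.11}
$$

*Proof :* The fields $y-v_0$ and $v_1$ solve Stokes systems whose right-hand sides are bounded by $CE^2$ in $L^{3/2}$. By the interior estimates [6], their norms in $W^{2,3/2}(\Omega_{\delta/2})\subset W^{1,6}(\Omega_{\delta/2})$ are at most a fixed power of $E$. We interpolate with the $H^1$ bounds and use Morrey's inequality. For every $\varepsilon>0$ we find $q>2$ such that, on $\Omega_{\delta/2}$,

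$$
\|y-v_0\|_{L^\infty}+\|\nabla(y-v_0)\|_{L^q}\le C_\varepsilon E^{1+\varepsilon},\qquad\|v_1\|_{L^\infty}+\|\nabla v_1\|_{L^q}\le C_\varepsilon R^2E^{\varepsilon}.\tag{2.12}
$$

Now $H^1$ embeds in every $L^p$ with $p<\infty$, and $R^2\le E^{1/3}$. It follows that

$$
\|g\|_{L^{3/2}(\Omega)}+\|g\|_{L^2(\Omega_{\delta/2})}\lesssim E^{4/3},\qquad\int_{\Omega_{\delta/2}}|y|\,\omega^2dx\lesssim E^3.\tag{2.13}
$$

The curl of (2.8) is $-\Delta\omega+y\cdot\nabla\omega=\operatorname{curl}g$. We multiply it by $\xi^2\omega$, where $\xi$ is the distance to the complement of $\Omega_{\delta/2}$, and obtain

$$
\int_\Omega\xi^2|\nabla\omega|^2dx\le C\int_{\Omega_{\delta/2}}\big(\omega^2+|y|\,\omega^2+|g|^2\big)dx\lesssim E^3 .
$$

On $\Omega_\delta$ we have $d\le C\xi$, so $\|d\,\nabla\omega\|_{L^2(\Omega_\delta)}\lesssim E^{3/2}$. Since $k=\nabla^\perp\omega-\omega v^\perp+g$, the estimates (2.10) follow from $\|1/d\|_{L^2(\Omega_\delta)}\le CE^{1/6}$ and from Hardy's inequality.

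Next we multiply $\Delta\psi=\omega$ by the truncation of $\psi-c_j$ at the levels $\pm2\lambda$. There is no boundary term, because $\nabla\psi$ has zero trace. This gives $\int_S|w|^2dx\le C\lambda E$, and hence

$$
\int_S|\nabla\Phi|\,dx\lesssim E(\lambda E)^{1/2}+E^{5/3}\lesssim E^{11/6}.
$$

In the other term of (2.4) the leading part cancels, since $\nabla^\perp\psi\cdot\nabla\Phi=w\cdot k$. Thus

$$
\frac1\lambda\int_S|\nabla^\perp\psi\cdot\nabla\Phi|\,dx\lesssim E^{5/2-2/3}=E^{11/6}.
$$

Finally, integration along the trajectories of $T_s$ gives

$$
\frac1\delta\int_{\Sigma_j}|\Phi-p_j|\,dx\le C\int_{\gamma_j}|\Phi-p_j|\,ds+C\int_{\Sigma_j}|\nabla\Phi|\,dx,\tag{2.14}
$$

and (2.11) follows from (2.4). □

We now compute the energy which crosses each component of $\Gamma$. Multiplying (2.8) by $y$, we find that the field $Q=\Phi y+\omega y^\perp$ satisfies

$$
\operatorname{div}Q=-\omega^2+e,\qquad e=\omega_0\,v_0^\perp\cdot y-\omega(\omega_0+\omega_1),\qquad\|e\|_{L^1(\Omega)}\le CE^{4/3}.\tag{2.15}
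$$

Let $\zeta_j$ be a smooth function with $0\le\zeta_j\le1$ and $|\nabla\zeta_j|\le C/\delta$. We take it equal to $1$ between $\Gamma_j$ and $\gamma_j$, and equal to $0$ in the rest of $\Omega\setminus\overline\Sigma_j$. Then $\int_\Omega y\cdot\nabla\zeta_j\,dx=\int_\Omega v_0\cdot\nabla\zeta_j\,dx=F_j$. We put

$$
I_j=\int_\Omega\big(Q\cdot\nabla\zeta_j+\zeta_j\operatorname{div}Q\big)dx,\qquad D=RE^{13/7}.
$$

Since $13/7>11/6$, every quantity $\lesssim RE^{11/6}$ is at most $CD$.

**PROPOSITION 2.5 :** *For $0\le j\le L$ we have $|I_j-p_jF_j|\le CD$.*

*Proof :* For $z\in H^1(\Omega)^2$ set

$$
\Lambda(z)=\int_\Omega\big(\omega\operatorname{curl}z+(\omega y^\perp-g)\cdot z-\Phi\operatorname{div}z\big)dx .
$$

By (2.8), $\Lambda$ vanishes on $H_0^1(\Omega)^2$. A direct computation gives $\Lambda(\zeta_jy)=-I_j$. Hence $I_j=-\Lambda(\zeta_jv_0)$, that is,

$$
I_j-p_jF_j=\int_{\Sigma_j}(\Phi-p_j)\,v_0\cdot\nabla\zeta_j\,dx-\int_\Omega\omega\operatorname{curl}(\zeta_jv_0)\,dx-\int_\Omega\zeta_j(\omega y^\perp-g)\cdot v_0\,dx .
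$$

The second integral is at most $CRE/\delta=CRE^{4/3}$. In the third we write $y=w+v$. By (2.9), the part containing $\omega w^\perp$ is at most $CR\delta^{1/2}E^2=CRE^{11/6}$. The remaining part is $\lesssim RE^{4/3}$.

In the first integral, the set where $|v_0|\le RE^\varepsilon$ contributes at most $C_\varepsilon RE^{11/6+2\varepsilon}$, by (2.11). The complementary set has measure $O(E^{-M})$ for every $M$, because $\|v_0\|_{L^p}\le C_pR$ for all finite $p$. Since $|p_j|+\|\Phi\|_{L^2}\le CE^3$, Hölder's inequality bounds its contribution by $C_\varepsilon R$. □

### 2.3. Proof of Theorem 2.1

The function $1-\sum_j\zeta_j$ has compact support, so $\sum_jI_j=\int_\Omega\operatorname{div}Q\,dx$. Using (2.15), Proposition 2.5 and $\sum_jF_j=0$, we get

$$
E^2\le F\max_j|p_j-p_0|+CD.\tag{2.16}
$$

If $F=0$ this reads $E^{1/7}\le CR$, and the proof is complete. In general we must compare the constants $p_j$. Let $p_*=\max_jp_j$ and

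$$
H(t)=F_+\,(p_*-t)_++D .
$$

*Step 1: the energy balance above a level.* By (2.5) there is $\sigma_0\in(0,1)$, depending only on $\Omega$, such that $\chi_{t,j}=1_{\{p_j>t\}}$ for all $j$ whenever $\sigma(t)<\sigma_0$. Let $t>p_0$ be such a level. We extend $\chi_t$ to $\Omega$ by the constants $\chi_{t,j}$, and we put $n_t=\nabla\Phi/|\nabla\Phi|$ on $Z_t$. The function $\chi_t-\sum_j\chi_{t,j}\zeta_j$ has compact support, so the divergence theorem gives

$$
\int_{Z_t}Q\cdot n_t\,ds=\sum_{p_j>t}I_j-\int_\Omega\chi_t\operatorname{div}Q\,dx,\qquad\int_{Z_t}y\cdot n_t\,ds=\sum_{p_j>t}F_j .
$$

By (2.8), $Q=ty-\nabla\Phi+\nabla^\perp\omega+g$ on $Z_t$. The flux of $\nabla^\perp\omega$ through each closed curve is zero. Therefore

$$
\int_{Z_t}|\nabla\Phi|\,ds+\int_\Omega\chi_t\,\omega^2dx=-\sum_{p_j>t}(I_j-tF_j)+\int_\Omega\chi_t\,e\,dx+\int_{Z_t}g\cdot n_t\,ds .
$$

The index $j=0$ does not occur in the sum. By Proposition 2.5 and (2.15), the first two terms on the right add up to at most $CH(t)$. Set

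$$
m(t)=\int_{\{\Phi=t\}\cap\Omega_\delta}\frac{ds}{|\nabla\Phi|},\qquad G(t)=\int_{\{\Phi=t\}\cap\Omega_\delta}\frac{|g|^2}{|\nabla\Phi|}\,ds .
$$

Young's inequality gives $\int_{Z_t}|\nabla\Phi|\,ds\le CH(t)+G(t)$. By the Cauchy-Schwarz inequality, the length of $Z_t$ satisfies

$$
|Z_t|^2\le C\,m(t)H(t)+m(t)G(t).\tag{2.17}
$$

By the coarea formula, $\int m\,dt\le|\Omega|$ and $\int G\,dt\le\|g\|^2_{L^2(\Omega_\delta)}$. In view of (2.11) and (2.13), the function $b=\sigma+(mG)^{1/2}$ satisfies $\int b\,dt\le CD$.

*Step 2: an upper bound for the head pressure.* Define

$$
V(t)=1\ \text{ if }p_0<t<p_*,\qquad V(t)=|\{\Phi>t\}\cap\Omega_\delta|\ \text{ if }t>p_* .
$$

We claim that

$$
V(t)\le C\,m(t)H(t)+C\,b(t)\quad\text{for almost every }t>p_0.\tag{2.18}
$$

This is clear if $b(t)\ge\sigma_0$, so assume $b(t)<\sigma_0$. If $t<p_*$, then $\chi_t$ equals $0$ on $\gamma_0$ and $1$ on some other $\gamma_j$, and (2.3) gives $|Z_t|\ge c$. If $t>p_*$, then $\chi_t$ has compact support, and the isoperimetric inequality together with (2.5) gives $V(t)\le C|Z_t|^2+C\sigma(t)^2$. In both cases (2.18) follows from (2.17).

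We divide (2.18) by $H(t)\ge D$ and integrate. This yields

$$
\int_{p_0}^{p_*}\frac{dt}{F_+(p_*-t)+D}+\frac1D\int_{\Omega_\delta}(\Phi-p_*)_+\,dx\le C .
$$

Evaluating the first integral, we conclude that

$$
p_*-p_0\le Ce^{CF_+}D,\qquad\int_{\Omega_\delta}(\Phi-p_0)_+\,dx\le Ce^{CF_+}D.\tag{2.19}
$$

*Step 3: a lower bound for the $p_j$.* Let $\eta=1-\sum_j\zeta_j$. We multiply the identity $\nabla(\Phi-p_0)+\omega w^\perp=k$ by $\eta x$ and integrate. The field $\omega w^\perp$ is the divergence of the trace-free tensor $w\otimes w-\frac12|w|^2I$. By (2.9), its contribution is at most $C\int|w|^2|\nabla\eta|\,dx\le C\delta E^2\le CD$.

For $j\ge1$ we extend $\zeta_j$ by $1$ in the hole bounded by $\Gamma_j$, and we put $a_j=\int\zeta_j\,dx$. Then $c\le a_j\le C$ and $\int x\cdot\nabla\zeta_j\,dx=-2a_j$. Using (2.10), (2.11) and (2.19), we obtain

$$
\sum_{j=1}^La_j(p_0-p_j)\le\int_\Omega\eta\,(\Phi-p_0)\,dx+CD\le Ce^{CF_+}D .
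$$

By (2.19), each term on the left is at least $-Ce^{CF_+}D$. Hence $\max_j|p_j-p_0|\le Ce^{CF_+}D$. Inserting this in (2.16), we find

$$
E^2\le C(1+F)\,e^{CF_+}R\,E^{13/7},
$$

which proves (2.1). The last assertion of the theorem follows from $F\le CR$. □

## 3. AXISYMMETRIC FLOWS

Let $(r,\theta,x_3)$ be cylindrical coordinates. In this section $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain of revolution, whose section by a plane containing the axis is a Lipschitz open set. The domain may meet the axis. A field is axisymmetric if its cylindrical components do not depend on $\theta$. We write it $z=z_m+z_\theta e_\theta$, where $z_m$ is the meridional part. The swirl $z_\theta$ is not assumed to vanish.

**THEOREM 3.1 :** *Let $\Omega$ be as above, and assume that $F_j=0$ for every $j$. Then every axisymmetric solution of* (1.1) *satisfies*

$$
\|y\|_{H^1(\Omega)}\le C\nu R^{M},
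$$

*where $C$ depends only on $\Omega$ and $M$ is an absolute constant.*

There are two new difficulties. The first is the axis, whose neighbourhood will be handled by Hardy's inequality alone. The second is the centrifugal force, which is of order $E^2$. It is small near the wall, so we shall apply Lemma 2.3 in small patches along $\Gamma$.

### 3.1. The pressure near the wall

We take $\nu=1$. Since the fluxes vanish, $y$ has a solenoidal $H^1$ extension to $\mathbb R^3$ with compact support [6]. Averaging over the rotations and mollifying, we may again assume that $y$ is smooth.

We define $v_0,v_1,v,w$ and $E$ by (2.7) and the formulas following it. These fields are axisymmetric, $\|v\|_{H^1}\le CR^2$, and we may assume that $E\ge CR^{50}$ with $C$ large. We have

$$
-\Delta w+(w\cdot\nabla)w+\nabla p=g,\qquad g=(v_0\cdot\nabla)v_0-(v\cdot\nabla)v-(v\cdot\nabla)w-(w\cdot\nabla)v,\tag{3.1}
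$$

with $\|g\|_{H^{-1}}\le CR^2E$ and $\|p\|_{L^2}\le CE^2$. We choose

$$
r_0=c_0R^{-4},\qquad\rho=E^{-1/10},\qquad\delta=\rho^2,
$$

where the small constant $c_0$, depending only on $\Omega$, will be fixed in Section 3.2. Thus $\rho$ is much smaller than $r_0$.

In this section $X\lesssim X'$ means that for every $\varepsilon>0$ we have $X\le C(\Omega,\varepsilon)R^{M(\varepsilon)}E^\varepsilon X'$. In $\{r>r_0/4\}$ we regard all the fields as functions of $(r,x_3)$. Their plane and spatial norms are equivalent there, up to powers of $r_0$. Consequently the estimates (2.9) and (2.12) remain valid in $\{r>r_0/2\}$, up to powers of $R$. Here $\psi$ is defined by $\nabla^\perp\psi=rw_m$.

We take the flow $T_s$ axisymmetric and meridional, and we put $\Sigma=\Omega_\delta\setminus\overline\Omega_{2\delta}$. In the meridian half-plane we cover $\Gamma\cap\{r\ge2r_0\}$ by open arcs $\Gamma^i$ of length comparable to $\rho$, with bounded overlap. We choose them so that they carry a partition of unity $\vartheta_i$ with Lipschitz constants $C/\rho$. The patches

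$$
U_i=\{T_sx:\ x\in\Gamma^i,\ \delta<s<\rho\}
$$

lie in $\{r>r_0\}$ and are uniformly bi-Lipschitz to squares of side $\rho$. We extend $\vartheta_i$ so that it is constant along the trajectories of $T_s$.

**PROPOSITION 3.2 :** *There are constants $p_i$ such that*

$$
\frac1\delta\sum_i\int_{U_i\cap\Sigma}|p-p_i|\,dr\,dx_3\lesssim\rho^{5/4}E^2.\tag{3.2}
$$

*Moreover the field $k=(\Delta w+g)_m$ satisfies $\|k\|_{L^2(\cup_iU_i)}\lesssim E^{17/10}$.*

*Proof :* Let $\omega=\partial_rw_3-\partial_3w_r$ and $P=p+|w_m|^2/2$. All differential operators below are those of the plane $(r,x_3)$. The meridional part of (3.1) reads

$$
\nabla P=-\omega w_m^\perp+\frac{w_\theta^2}{r}e_r+k,\qquad k=\nabla^\perp\omega+\frac\omega re_3+g_m .\tag{3.3}
$$

Its curl is

$$
-\Delta\omega+\operatorname{div}(\omega w_m)=\partial_r\Big(\frac\omega r\Big)-\frac2r\,w_\theta\,\partial_3w_\theta+\operatorname{curl}g_m .
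$$

By (2.12), $\|g\|_{L^2}+\|w\|_{L^\infty}\lesssim E$ on $\Omega_{\delta/2}\cap\{r>r_0/2\}$. Let $\xi$ be a cut-off supported in this set, equal to $1$ on the patches, with $|\nabla\xi|\le C/\delta$. We multiply the last equation by $\xi^2\omega$ and use $\operatorname{div}w_m=-w_r/r$. This gives $\|\xi\nabla\omega\|_{L^2}\lesssim\delta^{-1}E^{3/2}=E^{17/10}$, whence the bound for $k$.

We apply Lemma 2.3 in the simply connected domain $U_i$, with the single arc $T_\delta(\Gamma^i)$. We take $c_i=\psi|_{\Gamma^i}$, and we choose $\lambda$ with $\delta E\le\lambda\lesssim\delta E$ so that $|\psi-c_i|\le\lambda$ on $U_i\cap\Sigma$. Let $S_i$ and $p_i$ be the corresponding set and median.

To estimate $w_m$ on $S_i$, we multiply $\operatorname{div}(r^{-1}\nabla\psi)=\omega$ by the truncation of $\psi-c_i$ at the levels $\pm2\lambda$, and by a cut-off at scale $\rho$ equal to $1$ on $U_i$. Summing over $i$ and using (2.9), we find

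$$
\sum_i\int_{S_i}|w_m|^2\lesssim\lambda\int_{\{d<C\rho,\ r>r_0/2\}}\Big(|\omega|+\frac{|w|}\rho\Big)\lesssim\lambda\rho^{1/2}E\lesssim\rho^{5/2}E^2 .
$$

By (2.9), the norms of $w_\theta^2$ on $\cup_iU_i$ are $\lesssim\rho^2E^2$ in $L^1$ and $\lesssim\rho E^2$ in $L^2$. Hence (3.3) gives

$$
\sum_i\int_{S_i}|\nabla P|\lesssim\rho^{5/4}E^2+\rho^2E^2+E^{17/10}\lesssim\rho^{5/4}E^2 .
$$

Since $w_m\cdot w_m^\perp=0$, it also gives

$$
\frac\rho\lambda\sum_i\int_{S_i}|w_m\cdot\nabla P|\lesssim\frac1{\rho E}\,\rho^{5/4}E\,\big(\rho E^2+E^{17/10}\big)\lesssim\rho^{5/4}E^2 .
$$

From (2.4) and the analogue of (2.14) we obtain (3.2) with $P$ in place of $p$. By (2.9), the difference $|w_m|^2/2$ contributes $\lesssim\delta E^2$. □

### 3.2. Proof of Theorem 3.1

We extend $v$ to a compactly supported, solenoidal, axisymmetric field on $\mathbb R^3$, with $H^1$ norm at most $CR^2$. Its meridional part is the mean of $v$ and of its mirror image in a plane containing the axis, so it has the same properties.

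The field $A=(-\Delta)^{-1}\operatorname{curl}v_m$ is azimuthal and satisfies $\operatorname{curl}A=v_m$. It is bounded by $CR^2$ in $H^2_{\rm loc}\subset C^{1/2}_{\rm loc}$, and by symmetry it vanishes on the axis. Therefore

$$
|A|\le CR^2r^{1/2}\quad\text{in }\Omega.\tag{3.4}
$$

Let $\zeta$ be a smooth axisymmetric cut-off, equal to $1$ outside $\Omega_\delta$ and to $0$ in $\Omega_{2\delta}$, with $|\nabla\zeta|\le C/\delta$ and $|\nabla^2\zeta|\le C/\delta^2$. The field $\phi=\zeta v+\nabla\zeta\times A$ is solenoidal, has the same trace as $v$, and satisfies $\|\phi\|_{H^1}\le CR^2\delta^{-2}$.

We test (3.1) first with $w$ and then with $v-\phi\in Y_0$. This gives

$$
E^2=\int_\Omega(w\cdot\nabla)w\cdot v\,dx+O(R^4E)=\int_\Omega(w\cdot\nabla)w\cdot\phi\,dx+O(R^4E^{7/5}).\tag{3.5}
$$

By the inequalities of Hardy and Sobolev, $\|w\|_{L^3(\{d<C\delta\})}\le C\delta^{1/2}E$. So the part $\zeta v$ of $\phi$ contributes at most $CR^2\rho E^2$.

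The other part of $\phi$ is supported in $\overline\Sigma$, and we split it by means of the $\vartheta_i$. On $\Sigma$ the function $1-\sum_i\vartheta_i$ is supported in $\{r\le3r_0\}$. By (3.4) and Hardy's inequality, the corresponding term is at most

$$
CR^2r_0^{1/2}\int_\Sigma\frac{|w|}\delta\,|\nabla w|\,dx\le Cc_0^{1/2}E^2 .
$$

We fix $c_0$ so that this is at most $E^2/2$.

The fields $\nabla\zeta\times\vartheta_iA$ are meridional, and the meridional part of $(w\cdot\nabla)w$ is $k-\nabla p$. By Proposition 3.2, the total contribution of $k$ is $\lesssim\delta^{-1/2}E^{17/10}=E^{9/5}$. For the pressure we integrate by parts:

$$
\sum_i\Big|\int_\Omega\nabla p\cdot(\nabla\zeta\times\vartheta_iA)\,dx\Big|=\sum_i\Big|\int_\Omega(p-p_i)\,\nabla\zeta\cdot\operatorname{curl}(\vartheta_iA)\,dx\Big| .
$$

Here $|\operatorname{curl}(\vartheta_iA)|\le CR^2/\rho+|v|$. The part of $\{r>r_0\}$ where $|v|>1/\rho$ is negligible, as in the proof of Proposition 2.5, because $\|v\|_{L^q(\{r>r_0\})}\lesssim1$ for every finite $q$. By (3.2), the sum is therefore $\lesssim\rho^{1/4}E^2$.

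Returning to (3.5), we obtain $E^2\lesssim E^{2-1/40}$. With $\varepsilon=1/80$ this bounds $E$ by a fixed power of $R$. □

## APPENDIX

We show here that an extension satisfying (1.2) must be exponentially large, whatever its construction. Rigid motions have to be set aside, since they satisfy (1.2) with $\mu=0$.

**PROPOSITION A.1 :** *Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. Assume that $\phi_\Gamma\cdot n$ is not the normal trace of a rigid motion. Then there are $c,\mu_0>0$, depending on $\Omega$ and $\phi_\Gamma$, with the following property. If $\phi\in Y$ has trace $\phi_\Gamma$ and satisfies* (1.2) *for all $z\in Y_0$, with $0<\mu<\mu_0$, then*

$$
\|\phi\|_{H^1(\Omega)}\ge e^{c/\mu}.
$$

*Proof :* Write $\phi=\nabla^\perp\Psi$, and let $\mathcal D$ be the symmetric part of $\nabla\phi$. Integration by parts and polarization turn (1.2) into

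$$
\Big|\int_\Omega\mathcal Dz\cdot z'\,dx\Big|\le\mu\|\nabla z\|_{L^2}\|\nabla z'\|_{L^2}\qquad\forall z,z'\in Y_0 .\tag{A.1}
$$

As a condition on $\Psi$, this is invariant under dilations. Let $B$ be a disc whose double lies in $\Omega$, and rescale it to the unit disc. For $\chi\in C_c^\infty(B)$ and a symmetric trace-free matrix $M$ we have

$$
\sum_{l=1}^2(Me_l)\otimes\nabla^\perp(x_l\chi)-(Mx)\otimes\nabla^\perp\chi=\chi\sum_{l=1}^2(Me_l)\otimes e_l^\perp .
$$

The last sum runs over all the symmetric trace-free matrices as $M$ varies. On $B$, the fields $Me_l$ and $Mx$ agree with solenoidal fields supported in the double of $B$. Hence (A.1) gives $\|\mathcal D\|_{H^{-2}(B)}\le C\mu$.

The entries of $\mathcal D$ are multiples of $\partial_{12}\Psi$ and $\partial_{11}\Psi-\partial_{22}\Psi$, and every third derivative of $\Psi$ is a combination of their derivatives. By the inequality of Nečas [15], $\Psi$ is within $C\mu$ in $L^2(B)$ of a quadratic polynomial. The trace-free part of the Hessian of this polynomial is $O(\mu)$. Returning to the original scale, we find $q_B$ in the space $\mathcal Q$ spanned by $1,x_1,x_2,|x|^2$ such that

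$$
|B|^{-1/2}\,\|\Psi-q_B\|_{L^2(B)}\le C\mu .
$$

Let $x\in\Gamma$. There is a chain of such discs $B_0,B_1,\dots$, with $B_0$ independent of $x$, in which consecutive discs share a fixed fraction of their area. The radius of $B_l$ and its distance to $x$ are both comparable to $\alpha^l$, for some $\alpha<1$ depending on $\Omega$.

Since $\mathcal Q$ is finite dimensional and invariant under translations and dilations, $|q_{B_{l+1}}(x)-q_{B_l}(x)|\le C\mu$. Moreover $\Psi$ is Hölder continuous with exponent $1/2$ and constant $C\|\phi\|_{H^1}$. Therefore, for every $l\ge1$,

$$
\max_\Gamma|\Psi-q_{B_0}|\le Cl\mu+C\alpha^{l/2}\|\phi\|_{H^1(\Omega)} .
$$

The elements of $\mathcal Q$ are the stream functions of the rigid motions. By hypothesis, the left-hand side is thus at least a constant $c_1>0$ which depends only on $\Omega$ and $\phi_\Gamma\cdot n$. It suffices to take for $l$ the integer part of $c_1/(2C\mu)$. □
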